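\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{xcolor}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{empheq}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand{\bluebox}[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nnn}{{n\in\mathbb{N}}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

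\title{\textsf{A short proof of the Bauschke--Tung theorem\\
on the boundedness of orbits of relaxed projections\\
onto affine subspaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In 2026, Bauschke and Tung carried a theorem of Meshulam over to Hilbert space:
relaxed projections onto finitely many closed affine subspaces, applied in any
order, have bounded orbits whenever the parallel linear subspaces are innately
regular. Their argument combines a contraction estimate for long products with
a factorization into cycles and an induction on the number of subspaces.

We give a short proof that examines only a single step of the iteration. It
exhibits a convex function that differs from the squared norm by a bounded
amount and that none of the relaxed projectors can increase. The only tools are
the Pythagorean theorem and convexity, and the resulting bound is explicit.
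\end{abstract}

\noindent
{\small\textbf{2020 Mathematics Subject Classification:}
Primary 47H09; Secondary 65K05, 90C25.

\noindent
\textbf{Keywords:} affine subspace, innate regularity, Lyapunov function,
Meshulam's theorem, relaxed projection.}

\section{Introduction}

Our standing assumptions are that
\begin{empheq}[box=\bluebox]{equation}
\text{$\cA\neq\varnothing$ is a finite set of closed affine subspaces of a real Hilbert space $X$}
\end{empheq}
and that
\begin{empheq}[box=\bluebox]{equation}
\text{$\cL:=\{A-A\mid A\in\cA\}$ is the set of parallel linear subspaces, with $\ell:=|\cL|$.}
\end{empheq}
For a closed affine subspace $A$, we write $P_A$ for its projector, $d_A$ for
its distance function, and
\begin{empheq}[box=\bluebox]{equation}
R_{A,\lambda}:=(1-\lambda)\Id+\lambda P_A
\end{empheq}
for its relaxed projector. Given $\lambda\in\left]0,2\right[$, we call
$(x_n)_\nnn$ a \emph{$\lambda$-orbit} if $x_0\in X$ and
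\begin{equation}
(\forall\nnn)\quad x_{n+1}=R_{A_n,\lambda_n}x_n
\quad\text{for some $A_n\in\cA$ and $\lambda_n\in[0,\lambda]$.}
\end{equation}
The members of $\cA$ need not have a point in common.

For finite-dimensional $X$ and unrelaxed projections, Aharoni, Duchet, and
Wajnryb \cite{ADW} showed that all orbits are bounded. Meshulam \cite{Meshulam}
found a simpler proof, by induction on $\dim X$, and recorded Aharoni's
observation that it extends to relaxed projections. In infinite dimensions,
boundedness can fail already for two subspaces \cite[Example~4.2]{BT1}.
Bauschke and Tung \cite[Theorem~4.3 and Corollary~4.4]{BT2} restored it under
innate regularity (see Definition~\ref{d:reg}), a hypothesis that is no
restriction in Euclidean space:

\begin{fact}[Bauschke--Tung]\label{f:BT}
If $\cL$ is innately regular and $\lambda\in\left]0,2\right[$, then there is a
constant $C_{\cA,\lambda}\in\left]0,+\infty\right[$ such that every
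$\lambda$-orbit satisfies
$(\forall\nnn)$ $\norm{x_n}\leq\norm{x_0}+\lambda C_{\cA,\lambda}$.
\end{fact}

The proof in \cite{BT2} starts from an estimate of G\"unt\"urk and Thao
\cite{GT}, obtained by tracking angles along an orbit: products of linear
relaxed projectors that involve every member of $\cL$ contract
$(\bigcap_{L\in\cL}L)^\perp$ uniformly. An arbitrary product is then cut into
such ``cycles'', the drift within each cycle is bounded by induction on $\ell$,
and the drifts are summed. A further expansion deals with varying parameters.
We know of no other proof; the extensions by Reem and Censor \cite{RC} take
Fact~\ref{f:BT} as their starting point.

\emph{Our aim is to prove Fact~\ref{f:BT} from scratch, without estimating any
product of operators.}

To this end, we write down a convex function $V$ such that $V-\norm{\cdot}^2$
is bounded and $V(x_{n+1})\leq V(x_n)$ along every $\lambda$-orbit. It is a
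maximum of quadratic functions, one for each subset of $\cL$.

Several ingredients have antecedents. Regularity is used to adjoin one subspace
at a time to an intersection, as in \cite{GT} and \cite{BT2}, and the device of
writing $R_{A,\lambda_n}$ as a convex combination of $\Id$ and $R_{A,\lambda}$
is taken from \cite{BT2}. Maxima of quadratics are familiar Lyapunov functions
for switched systems; see, e.g., \cite{AJPR}. For the related boundedness
problem for perceptron-type iterations in Euclidean space, Amaldi and Hauser
\cite{AH} worked with intersections of cylinders (see the account in
\cite[Section~2]{Harks}), and the sublevel sets of $V$ have this shape as well.
For similar iterations, Harks \cite{Harks} built invariant polytopes from cuts
whose depths form a geometric progression. What we contribute is the particular
function $V$ and the proof that it cannot increase.

Section~\ref{s:aux} contains two elementary inequalities. They are combined in
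Section~\ref{s:V}, and the main result (Theorem~\ref{t:main}) is read off in
Section~\ref{s:main}. Section~\ref{s:app} offers an application and some
comments. For notation and basic properties of projectors, we refer to
\cite{BC}.

\section{Auxiliary results}\label{s:aux}

For $\cI\subseteq\cL$, let $P_\cI$ and $d_\cI$ be the projector and the distance
function of $\bigcap_{L\in\cI}L$. The empty intersection is $X$, so
$P_\varnothing=\Id$ and $d_\varnothing=0$. By the Pythagorean theorem,
\begin{equation}\label{e:pyth}
(\forall x\in X)\quad \norm{x}^2=\norm{P_\cI x}^2+d_\cI^2(x).
\end{equation}

\begin{definition}[innate regularity]\label{d:reg}
(See \cite{B95,GT,BT2}.) We say that $\cL$ is \emph{innately regular} if for
every nonempty $\cJ\subseteq\cL$ there is $\kappa>0$ such that
\begin{equation}\label{e:reg}
(\forall x\in X)\quad d_\cJ(x)\leq\kappa\max_{M\in\cJ}d_M(x).
\end{equation}
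\end{definition}

From now on, $\cL$ is innately regular and $\lambda\in\left]0,2\right[$. Since
$\cL$ is finite, we may fix one $\kappa$ that serves all $\cJ$. We also fix
$\tau>0$ such that $\norm{P_A0}\leq\tau$ for all $A\in\cA$, and we set
\begin{empheq}[box=\bluebox]{equation}\label{e:const}
\delta:=1-|1-\lambda|\in\left]0,1\right],\qquad
\beta:=2\lambda^2\tau^2/\delta,\qquad
\gamma:=\kappa^2/\delta.
\end{empheq}

\begin{lemma}[one more subspace]\label{l:reg}
Let $\cI\subseteq\cL$ and $L\in\cL$. Then
$d_{\cI\cup\{L\}}^2\leq\gamma\,(d_\cI^2+\delta d_L^2)$.
\end{lemma}
\begin{proof}
We have $d_M\leq d_\cI$ for every $M\in\cI$. Hence \eqref{e:reg} gives
$d_{\cI\cup\{L\}}^2\leq\kappa^2(d_\cI^2+d_L^2)$, and
$\kappa^2=\gamma\delta\leq\gamma$.
\end{proof}

\begin{lemma}[one step]\label{l:step}
Let $A\in\cA$ and $x\in X$, and set $L:=A-A$ and $y:=R_{A,\lambda}x$. Then
\begin{equation}\label{e:same}
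P_\cI y=P_\cI x\quad\text{whenever $L\in\cI\subseteq\cL$,}
\end{equation}
and
\begin{equation}\label{e:step}
\norm{y}^2+\delta d_L^2(y)\leq\norm{x}^2+\beta.
\end{equation}
\end{lemma}
\begin{proof}
Set $a:=P_A0\in L^\perp$. Then $P_Ax=P_Lx+a$, and so
\begin{equation}
y=P_Lx+\big((1-\lambda)P_{L^\perp}x+\lambda a\big).
\end{equation}
Thus $y-x\in L^\perp$, which yields \eqref{e:same}, and
$d_L(y)\leq(1-\delta)d_L(x)+\delta(\lambda\tau/\delta)$. By convexity of the
square, $d_L^2(y)\leq(1-\delta)d_L^2(x)+\beta/2$. Multiplying by
$1+\delta\leq2$, we get
\begin{equation}
(1+\delta)d_L^2(y)\leq d_L^2(x)+\beta.
\end{equation}
Adding $\norm{P_Ly}^2=\norm{P_Lx}^2$ gives \eqref{e:step}.
\end{proof}

\section{A Lyapunov function for relaxed projectors}\label{s:V}

For $x\in X$, define
\begin{empheq}[box=\bluebox]{equation}\label{e:V}
V(x):=\max_{\cI\subseteq\cL}f_\cI(x),
\quad\text{where}\quad
f_\cI(x):=\norm{P_\cI x}^2+\beta(1+\gamma)^{|\cI|}.
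\end{empheq}
As a maximum of convex functions, $V$ is convex. Moreover,
\begin{equation}\label{e:sandwich}
\norm{x}^2+\beta=f_\varnothing(x)\leq V(x)\leq\norm{x}^2+\beta(1+\gamma)^\ell.
\end{equation}

\begin{proposition}\label{p:V}
Let $A\in\cA$, $\mu\in[0,\lambda]$, and $x\in X$. Then
$V(R_{A,\mu}x)\leq V(x)$.
\end{proposition}
\begin{proof}
Set $L:=A-A$ and $y:=R_{A,\lambda}x$. Since $R_{A,\mu}x$ lies on the segment
$[x,y]$ and $V$ is convex, it suffices to show that $f_\cI(y)\leq V(x)$ for
every $\cI\subseteq\cL$.

If $L\in\cI$, then $f_\cI(y)=f_\cI(x)\leq V(x)$ by \eqref{e:same}.

If $L\notin\cI$, set $\cJ:=\cI\cup\{L\}$. Then
\begin{align*}
\norm{P_\cI y}^2\leq\norm{y}^2
&=\norm{P_\cJ x}^2+d_\cJ^2(y)
 \tag{by \eqref{e:pyth} and \eqref{e:same}}\\
&\leq\norm{P_\cJ x}^2+\gamma\big(d_\cI^2(y)+\delta d_L^2(y)\big)
 \tag{by Lemma~\ref{l:reg}}\\
&=\norm{P_\cJ x}^2+\gamma\big(\norm{y}^2+\delta d_L^2(y)-\norm{P_\cI y}^2\big)
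 \tag{by \eqref{e:pyth}}\\
&\leq\norm{P_\cJ x}^2+\gamma f_\varnothing(x)-\gamma\norm{P_\cI y}^2.
 \tag{by \eqref{e:step}}
\end{align*}
Now add $\gamma\norm{P_\cI y}^2+\beta(1+\gamma)^{|\cI|+1}$ to both ends. Because
$|\cJ|=|\cI|+1$, the result is
\[
(1+\gamma)f_\cI(y)\leq f_\cJ(x)+\gamma f_\varnothing(x)\leq(1+\gamma)V(x).
\qedhere
\]
\end{proof}

\section{The Bauschke--Tung theorem}\label{s:main}

We obtain Fact~\ref{f:BT} in a slightly sharper form.

\begin{theorem}[main result]\label{t:main}
Let $\cL$ be innately regular and let $\lambda\in\left]0,2\right[$. With
$\kappa,\tau,\delta$ as in Section~\ref{s:aux}, set
\begin{equation}\label{e:C}
C_{\cA,\lambda}:=\tau\sqrt{2/\delta}\,\big(1+\kappa^2/\delta\big)^{\ell/2}.
\end{equation}
Then every $\lambda$-orbit $(x_n)_\nnn$ satisfies
\begin{equation}\label{e:main}
(\forall\nnn)\quad
\norm{x_n}\leq\sqrt{\norm{x_0}^2+\lambda^2C_{\cA,\lambda}^2}
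\leq\norm{x_0}+\lambda C_{\cA,\lambda}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{e:sandwich} and Proposition~\ref{p:V},
\[
\norm{x_n}^2\leq V(x_n)\leq\cdots\leq V(x_0)
\leq\norm{x_0}^2+\beta(1+\gamma)^\ell
=\norm{x_0}^2+\lambda^2C_{\cA,\lambda}^2.\qedhere
\]
\end{proof}

For a fixed parameter, \cite[Theorem~4.3]{BT2} also bounds the accumulated
translations. This is the special case $x_0=0$:

\begin{corollary}[fixed relaxation parameter]
In the setting of Theorem~\ref{t:main}, let $(A_n)_\nnn$ be a sequence in $\cA$.
Write $A_n=a_n+L_n$ with $L_n\in\cL$ and $a_n\in L_n^\perp$, and set
$R_n:=R_{L_n,\lambda}$. Then
\begin{equation}\label{e:sum}
(\forall\nnn)\quad
\Big\|\sum_{j=0}^nR_n\cdots R_{j+1}a_j\Big\|\leq C_{\cA,\lambda},
\end{equation}
where the empty product is $\Id$.
\end{corollary}
\begin{proof}
Set $x_0:=0$ and $x_{n+1}:=R_{A_n,\lambda}x_n=R_nx_n+\lambda a_n$. The sum in
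\eqref{e:sum} equals $x_{n+1}/\lambda$, so \eqref{e:main} applies.
\end{proof}

\section{An application and further remarks}\label{s:app}

\subsection*{Connection to string-averaging methods}

The set of operators $T\colon X\to X$ with $V\circ T\leq V$ is closed under
composition and, since $V$ is convex, under convex combinations. By
Proposition~\ref{p:V}, it contains $R_{A,\mu}$ for all $A\in\cA$ and
$\mu\in[0,\lambda]$. Hence \eqref{e:main} remains true, with the same proof, if
each step applies an arbitrary convex combination of finite products of these
relaxed projectors. This recovers the boundedness theorem of Reem and Censor
for dynamic string-averaging \cite[Theorem~5]{RC}.

\subsection*{Concluding comments}

\begin{remark}[size of the constant]
Regularity entered only through the inequality
$d_{\cI\cup\{L\}}^2\leq\kappa^2(d_\cI^2+d_L^2)$, so the constant $\kappa_*$ from
the proof of \cite[Proposition~3.1]{BT2} may replace $\kappa$. For fixed
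$\ell\geq2$, $\lambda$, and $\tau$, the constant \eqref{e:C} is then of order
$\kappa_*^{\ell}$. The recursion in the proof of \cite[Theorem~4.3]{BT2}, run
with the same $\kappa_*$ at every level, gives the order
$\kappa_*^{\ell(\ell-1)}$.
\end{remark}

\begin{remark}[the hypotheses]
The proof applies unchanged to an infinite set $\cA$, provided that $\cL$ is
finite and innately regular and $\sup_{A\in\cA}\norm{P_A0}<+\infty$. On the
other hand, innate regularity cannot simply be omitted, by
\cite[Example~4.2]{BT1}. Nor can $\lambda=2$ be allowed: in $X=\mathbb{R}$, we
have $R_{\{1\},2}R_{\{0\},2}x=x+2$.
\end{remark}

\end{document}
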